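# The Exact Threshold for Convergence of Deep Residual Networks under Pruning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huang and Zhang proved that a residual network converges as its depth tends to infinity if the sizes of its blocks and biases are summable. Under their condition on the weights, convergence survives arbitrary negative biases at the shortcut additions, and hence every pruning of the residual stream. We determine how far the condition can be relaxed for this conclusion when the weights are random and the $k$th block has size $a_k$. For fully connected ReLU blocks of any fixed depth and regularly decreasing $a_k$, the exact condition is $\sum a_k^2\log\log k<\infty$. When it fails, one positive bias followed by pruning drives the output to infinity at every input. The logarithm of the output can grow like $\sum_{k\le n}a_k^2\log\log k$, and the optimal constant at width $d$ is $2(d-1)/\pi$.

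**Keywords:** deep residual networks, ReLU networks, convergence, pruning, law of the iterated logarithm

## 1 Introduction

Residual networks (ResNets) [9] are built with very many layers, which makes their behavior at infinite depth a natural question. In the original design a ReLU $\sigma$ follows each shortcut addition. With blocks of $q$ layers, the network is $\mathcal N_n(x_0)=x_n$, where
$$x_k=\sigma\Big(x_{k-1}+W^{(k)}_q\sigma\big(\cdots\sigma(W^{(k)}_1x_{k-1}+b^{(k)}_1)\cdots\big)+b^{(k)}_q\Big).\tag{1.1}$$
Building on Xu and Zhang [15], Huang and Zhang [10, Theorem 5.3] proved pointwise convergence on $[0,1]^d$ under the conditions
$$\sum_k\prod_{m=1}^q\|W_m^{(k)}\|<\infty,\qquad \sum_k\sum_{m=1}^q\Big(\prod_{m'>m}\|W^{(k)}_{m'}\|\Big)|b_m^{(k)}|<\infty.\tag{1.2}$$
Given the first condition, the second is needed only with $b_q^{(k)}$ replaced by its positive part (see Section 2). We call such biases *admissible*. They can set any coordinates of any $x_k$ to zero, so convergence survives every pruning.

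We ask how far the first condition can be relaxed with this conclusion retained. Multiples of the identity show that no weaker condition on norms alone will do, so we take random weights, with block $k$ of size $a_k$. Theorem 6.2 gives the exact condition and the optimal rate of divergence beyond it. It differs from earlier work in the following respects.

1. Square summable scales, or the scale $n^{-1/2}$ at depth $n$, are known to stabilize random ResNets [8, 12, 16]. In those works no pruning is chosen after the weights are seen. Once this is allowed, square summability no longer suffices.
2. The proof in [10] treats all sequences of activation matrices. For $q\ge2$ its criterion fails almost surely as soon as $\sum a_k=\infty$ (Proposition 2.2). We therefore have to follow the activations that actually occur inside the blocks.
3. The pathwise estimates of [2] concern smooth residual maps. Here there are ReLUs both inside the block and after it.
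4. The growth constant $2(d-1)/\pi$ is exact. It does not depend on the block depth, the inner widths or the law of the normalized weights.

Several ideas come from elsewhere. Gassiat [7] showed that a reflected linear equation can be amplified by pushing it repeatedly back to the boundary, and our pruning uses this mechanism. The iterated logarithm and the covering arguments go back to Taylor [13]; see [11] for random walks and [6] for Lévy area. The number $2/\pi$ is the constant in the law of the iterated logarithm for an iterated Brownian integral [1]. The local expansion adapts Davie's method [3].

Our divergent examples use negative biases that are not required to be summable. We make no claim of divergence for absolutely summable biases, and we do not treat convolutional weight sharing.

Section 2 describes the model. Section 3 estimates iterated sums of the weights, and Section 4 expands the network in these sums. Section 5 finds their exact variation. Section 6 proves the main theorem.

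## 2 Random Networks with Shortcut Connections

Fix $d\ge2$, $q\ge1$ and widths $d_0,\dots,d_q$ with $d_0=d_q=d$. Let $\xi$ be a bounded symmetric random variable with a bounded density and variance one, for instance uniform or truncated normal. The matrices $U_m^{(k)}\in\mathbb R^{d_m\times d_{m-1}}$ have independent entries, distributed as $\sqrt{2/d_m}\,\xi$ for $m<q$ and as $\xi$ for $m=q$. Set
$$W_m^{(k)}=U_m^{(k)}\quad(m<q),\qquad W_q^{(k)}=a_kU_q^{(k)}.$$
The positive scales are assumed to satisfy
$$a_k\text{ is nonincreasing},\quad ka_k\text{ is nondecreasing},\quad a_k=O(k^{-\epsilon})\text{ for some }\epsilon>0.\tag{2.1}$$
Then $a_k\ge a_1/k$, so $\sum a_k=\infty$, and
$$a_{k'}/a_k\to1\quad\text{uniformly for }k\le k'\le k+a_k^{-1/2}.\tag{2.2}$$

We write $|\cdot|$ for the Euclidean norm of an array. Unless stated otherwise, constants $C,c>0$ depend only on the widths and the law of $\xi$. Intervals $H=(s,t]$ consist of integers, and $\pi$ denotes a partition into intervals. In estimates, all indices are taken large enough for (2.2) to apply. Put
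$$\ell(\tau)=\log\log(e^e+1/\tau),\qquad T(H)=\sum_{k\in H}a_k^2,\qquad \Lambda(H)=\sum_{k\in H}a_k^2\ell(a_k^2).$$
We call $\Lambda(H)$ the *mass* of $H$ and write $\Lambda_n=\Lambda((0,n])$. By (2.1), $\ell(a_k^2)\sim\log\log k$.

Let $J_m(x)$ be the activation matrices of the $k$th branch, without biases, at input $x$. They are diagonal, with entry one where the pre-activation is positive and zero elsewhere. Define
$$G_k(x)=U^{(k)}_qJ_{q-1}(x)U^{(k)}_{q-1}\cdots J_1(x)U_1^{(k)},\qquad F_k(x)=a_kG_k(x),\qquad f_k(x)=F_k(x)x.$$
Then $|G_k|\le C$, the function $G_k$ is constant on rays, and $-G_k$ has the same law as $G_k$. A segment splits into finitely many pieces with constant activations, so
$$f_k(x')-f_k(x)=\int_0^1F_k\big(x+h(x'-x)\big)(x'-x)\,dh.\tag{2.3}$$

**Definition 2.1 (Trajectories).** A *trajectory* is a sequence satisfying
$$x_k=\Theta_k\big(x_{k-1}+f_k(x_{k-1})+p_k\big),$$
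where $\Theta_k$ is diagonal with entries in $[0,1]$ and $\sum|p_k|<\infty$. A *pruned network* is a recursion $x_k=P_k\sigma(x_{k-1}+f_k(x_{k-1}))$ with diagonal zero-one matrices $P_k$.

For admissible biases, (1.1) is a trajectory. Indeed, the inner biases and the positive part of $b_q^{(k)}$ contribute a summable $p_k$. For $b\le0$, each coordinate of $\sigma(y+b)$ is the corresponding coordinate of $y$ times a number in $[0,1]$. Conversely, on a bounded set of inputs every pruning is realized by sufficiently negative entries of $b_q^{(k)}$.

Under the first condition in (1.2), trajectories are bounded. The nonnegative coordinates of (1.1) then have summable upward increments, so they converge. This proves the remark following (1.2).

**Proposition 2.2.** *Let $q\ge2$. Almost surely there are activation matrices for which the products*
$$\prod_{k\le n}\Big(\prod_{m=1}^qJ_m^{(k)}W_m^{(k)}+J_q^{(k)}\Big)$$
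*of [10, Theorem 4.6] are unbounded. If the inner biases may also be arbitrary nonpositive vectors, the network itself can be made to diverge.*

*Proof.* Take $J_q^{(k)}=e_1e_1^T$. For $m<q$ take $J_m(e_1)$ if $G_k(e_1)_{11}>0$, and zero otherwise. The first entry of the product is $\prod_{k\le n}(1+a_kG_k(e_1)_{11}^+)$. The variables $G_k(e_1)_{11}^+$ are bounded and i.i.d. with positive mean, and $\sum a_k=\infty$. Hence this entry tends to infinity. Nonpositive biases realize these activations at input $e_1$. ∎

**Lemma 2.3.** *For $x\ne0$, the entries of $G_k(x)$ are centered and uncorrelated, with variance one. For $|x|\ge1/2$, the probability that $G_k$ is not constant on the closed ball $B(x,\rho)$ is at most $C\rho^{1/q}$.*

*Proof.* Condition on the layers before an inner layer $m$. If its input is nonzero, the symmetry of its rows gives $\mathbb E\langle J_mU_my,J_mU_my'\rangle=\langle y,y'\rangle$. If its input is zero, the preceding matrix product is zero. Induction and the last layer give
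$$\mathbb E\,(u^TG_k(x)y)(u'^TG_k(x)y')=\langle u,u'\rangle\langle y,y'\rangle.$$

A row of $U_m$ applied to a unit vector has density at most $C$. Outside an event of probability $Ch$, where $0<h<1$, every inner pre-activation at $x$ therefore has modulus at least $h$ times the norm of the input to its layer. Up to and including the first layer with zero output, if there is one, these moduli are at least $h^q/2$. Their signs persist on $B(x,ch^q)$, so $G_k$ is constant there. ∎

Set $\beta=1/(4q)$ and $\alpha=\beta/16$.

**Definition 2.4 (Tame intervals).** An interval $H=(s,t]$ is *short* if $t-s\le n_H:=a_{s+1}^{-\beta}$, and *long* otherwise. An interval $I$ is *tame* if
$$\#\{k\in H:G_k\text{ is not constant on }B(x,\rho)\}\le C\big(n_H\rho^{4\beta}+n_H^{1/4}\big)$$
for all short $H\subset I$, all $1/2\le|x|\le2$ and all $\rho\le1$. Here $C$ is a fixed large constant.

**Lemma 2.5.** *Almost surely some tail $(s,\infty)$ is tame. If $H=(s,t]$ is long and tame, then $\Lambda(H)\ge a_{s+1}^{2-\beta}/4$. Moreover, for $1/2\le|x|\le2$ and $|x-x'|\le1$,*
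$$N_H(x,x'):=\Lambda\big(\{k\in H:G_k(x)\ne G_k(x')\}\big)\le C\big(|x-x'|^{4\beta}+a_{s+1}^{3\beta/4}\big)\Lambda(H).\tag{2.4}$$

*Proof.* Consider the longest short interval starting at a given index, and write $n=n_H$. It suffices to check dyadic $\rho$ with $n\rho^{4\beta}\ge n^{1/4}$, and doubled balls centered on a $\rho$-net. There are at most $Cn^C$ such balls. By Lemma 2.3 and Chernoff's bound, each violates the inequality with probability at most $\exp(-n^{1/4})$. The total is summable over starting indices by (2.1), and Borel–Cantelli applies.

The lower bound on $\Lambda(H)$ follows from (2.2). For (2.4), cut $H$ into consecutive short intervals of maximal length and a remainder. The masses of single indices are comparable on each piece. Apply tameness to each piece, and charge the remainder to the piece before it. ∎

## 3 Iterated Sums of Weight Matrices

Define
$$S_H(x)=\sum_{k\in H}F_k(x),\qquad \mathbb S_H(x)=\sum_{\substack{k',k\in H\\ k'<k}}F_k(x)\otimes F_{k'}(x).$$
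The symbol $\Delta$ denotes the difference of the values at two points $x,x'$.

We use three standard facts, with $\psi_i(z)=\exp(z^i)-1$.

- A Rademacher chaos of order $i=1,2$ has Orlicz $\psi_i$-norm at most $C$ times the Euclidean norm of its coefficients [4, Chapter 3].
- If a process has increments with $\psi_i$-norm bounded by a metric, its oscillation has $\psi_i$-norm at most $C\int_0^{\rm diam}\psi_i^{-1}(\mathsf N(\epsilon))\,d\epsilon$. Here $\mathsf N$ is the covering number [14, Section 2.2].
- A class of sets of bounded VC dimension has covering numbers at most $(C/\epsilon)^C$ in $L^2$ of any probability measure [14, Section 2.6].

**Lemma 3.1.** *Let $T(I)\le\tau$. There is a variable $\zeta\ge0$, determined by the weights in $I$, with $\mathbb Ee^{c\zeta}\le2$ and the following property. For every finite interval $H\subset I$ and all $x,x'$,*
$$|S_H(x)|^2+|\mathbb S_H(x)|\le\zeta\tau,\qquad |\Delta S_H|^2\le\zeta\tau\nu^{1/2},\qquad|\Delta\mathbb S_H|\le\zeta\tau\nu^{1/4},$$
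*where $\nu=\tau^{-1}T(\{k\in H:G_k(x)\ne G_k(x')\})$.*

*Proof.* Let $\zeta$ be the least number with this property. By monotone convergence we may assume that $I$ is finite. Multiply the $G_k$ by independent signs, which preserves their law, and condition on the original $G_k$.

The value $G_k(x)$ is determined by which of a bounded number of linear forms are positive at $x$. Half-spaces and intervals are VC classes. Hence, as $H$ and $x$ vary, the vectors $(\tau^{-1/2}1_H(k)F_k(x))_{k\in I}$ form a bounded set with covering numbers $(C/\epsilon)^C$.

The same then holds for the coefficient arrays of the chaoses $S_H/\sqrt\tau$ and $\mathbb S_H/\tau$, and of their differences. The arrays of the differences have norm at most $C\sqrt\nu$. By the entropy bound, the supremum over arrays of norm at most $C2^{-j}$ has Orlicz norm at most $C(j+1)2^{-j}$. Multiply by $2^{j/2}$ and sum over $j\ge0$. ∎

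Suppose now that $T(I)\le1$. Lay the indices of $I$ along $[0,T(I)]$, giving $k$ a segment of length $a_k^2$. Fix $\theta\in[0.9,1)$. The *windows* of generation $i\ge0$ are closed subintervals $Q$ of length $|Q|=\theta^iT(I)$. They either start at a multiple of $(1-\theta)|Q|$ or end at $T(I)$. Each point lies in at most $C_\theta$ windows of a generation.

Let $[Q]$ be the set of indices whose segments lie in $Q$. Put $\ell_Q=\ell(|Q|)$ and $\lambda_Q=|Q|\ell_Q$. Every interval $H\subset I$ has a window $Q(H)$ with $H\subset[Q(H)]$ and $T(H)>\theta^2|Q(H)|$. Disjoint intervals thus receive different windows. Since $\ell$ decreases, and $e^{\ell_Q}\ge c_\theta(i+1)$ in generation $i$,
$$\lambda_{Q(H)}\le\theta^{-2}\Lambda(H),\qquad\sum_Q\lambda_Qe^{-(1+\epsilon)\ell_Q}\le C_{\theta,\epsilon}T(I)\quad(\epsilon>0).\tag{3.1}$$

**Theorem 3.2.** *Let $T(I)\le1$. The weights in $I$ determine a superadditive function $\omega\ge\Lambda$ on its finite subintervals such that, for all $x,x'$,*
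$$|S_H(x)|^2+|\mathbb S_H(x)|\le\omega(H),\quad|\Delta S_H|\le\omega(H)^{1/4}N_H^{1/4},\quad|\Delta\mathbb S_H|\le\omega(H)^{3/4}N_H^{1/4}.\tag{3.2}$$
*There is a variable $E$ with $\|E\|_{L^2}\le CT(I)$ such that every disjoint family of intervals satisfies*
$$\sum\omega(H)\le C_0\sum\Lambda(H)+E.\tag{3.3}$$

*Proof.* Take $\theta=0.9$. Apply Lemma 3.1 to $[Q]$ with $\tau=|Q|$, and put $z_Q=\zeta_Q/\ell_Q$. For $Q=Q(H)$ define
$$y(H)=\Lambda(H)+\lambda_Q(1+z_Q)^2,\qquad\omega(H)=\max_\pi\sum_{H'\in\pi}y(H').$$
We have $\zeta_Q|Q|=z_Q\lambda_Q$ and $\nu\le N_H/\lambda_Q$, which gives (3.2).

Choose $C'$ with $\mathbb P(z_Q>C')\le2e^{-8\ell_Q}$, and set
$$E=\sum_Q\lambda_Q(1+z_Q)^21_{\{z_Q>C'\}}.$$
By Hölder's inequality each term has $L^2$ norm at most $C\lambda_Qe^{-2\ell_Q}$. The remaining assertions follow from (3.1). ∎

For infinite $I$, we let $\omega(I)$ be the supremum over finite subintervals.

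## 4 Local Expansion of the Network

This section is deterministic. Let $I$ be tame, let $\omega\ge\Lambda$ be superadditive and satisfy (3.2), and fix a trajectory. For $H=(s,t]\subset I$ put $D_{s,t}=\Theta_t\cdots\Theta_{s+1}$ and $p(H)=\sum_H|p_k|$. Then
$$x_t=D_{s,t}x_s+\sum_{k\in H}D_{k-1,t}\big(f_k(x_{k-1})+p_k\big).\tag{4.1}$$
Freezing the branches at $x_s$ gives the approximation
$$\hat x_t=D_{s,t}x_s+\sum_{k\in H}D_{k-1,t}f_k(x_s).$$
Define
$$Z_H=\sum_{k\in H}f_k(x_{k-1}),\qquad\Xi_H=\sum_{k\in H}F_k(x_s)\hat x_{k-1},\qquad R_H=Z_H-\Xi_H.$$
Thus $\Xi_H=M_H(x_s)x_s+L_H(x_s)x_s$, where
$$M_H(x)=\sum_{k\in H}F_k(x)D_{s,k-1},\qquad L_H(x)=\sum_{\substack{k',k\in H\\k'<k}}F_k(x)D_{k'-1,k-1}F_{k'}(x).$$

Suppose the $\Theta_k$ have zero-one entries. Let $\pi_j$ be obtained by cutting $H$ after each $k$ with $(\Theta_k)_{jj}=0$. Then
$$L_H(x)=\sum_{j=1}^d\sum_{H'\in\pi_j}\ \sum_{\substack{k',k\in H'\\k'<k}}F_k(x)e_je_j^TF_{k'}(x).\tag{4.2}$$
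In general $L_H$ is an average of such expressions, since it is affine in each $\Theta_k$. The entries of $D_{s,k}$ are monotone in each index. Abel summation and (4.2) therefore give
$$\begin{gathered}|M_H|\le C\max_{H'\subset H}|S_{H'}|,\qquad |L_H|\le C\max_\pi\sum_{H'\in\pi}|\mathbb S_{H'}|,\\|(M_H-S_H)y|\le C\max_{H'\subset H}|S_{H'}|\;|y-D_{s,t}y|.\end{gathered}\tag{4.3}$$
These bounds also hold with $\Delta$ applied to $M,L,S,\mathbb S$. In particular, Hölder's inequality gives $|\Delta L_H|\le C\omega(H)^{3/4}N_H^{1/4}$.

Finally, put
$$v(H)=\max_\pi\sum_{(s',t']\in\pi}|x_{t'}-x_{s'}|^2,\qquad\Omega=\omega+v+p,\qquad\bar\Omega(H)=\Omega(H)+a_{s+1}^{2-\beta}.$$
The function $\Omega$ is superadditive, and $\bar\Omega$ increases with $H$.

**Lemma 4.1.** *There is $\epsilon_0>0$ with the following property. If $H_0=(s_0,t_0]\subset I$, $|x_{s_0}|=1$ and $\Omega(H_0)\le\epsilon_0$, then every $H=(s,t]\subset H_0$ satisfies*
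$$|R_H|\le C\bar\Omega(H)^{1+\alpha},\qquad|Z_H-S_H(x_s)x_s|\le C\bar\Omega(H).$$

*Proof.* The states on $H_0$ have norm between $1/2$ and $2$. We first record an implication. If $\Omega(H)\le w\le1$ and $|R_{H'}|\le w$ for all $H'\subset H$, then
$$|x_s-D_{s,t}x_s|\le C\sqrt w,\qquad|Z_H-S_H(x_s)x_s|\le Cw,\qquad|x_t-\hat x_t|\le Cw.\tag{4.4}$$
Indeed, $|Z_{H'}|\le C\sqrt w$ by (4.3), so (4.1) and Abel summation give the first bound. Then (4.3) gives the second. Applying the second to initial segments, and using Abel summation again, gives the third. It therefore suffices to estimate $R_H$.

*Short intervals.* Put $a=a_{s+1}$ and $w=\bar\Omega(H)$. We have
$$R_H=\sum_{k\in H}\big[f_k(x_{k-1})-F_k(x_s)x_{k-1}\big]+\sum_{k\in H}F_k(x_s)(x_{k-1}-\hat x_{k-1}).$$
By (2.3), each bracket is $O(a\sqrt w)$. It vanishes if $G_k$ is constant on $B(x_s,\sqrt w)$. Also $|x_k-\hat x_k|\le Ca^{1-\beta}\sqrt w+w$. Tameness gives
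$$|R_H|\le C\big(a^{1-\beta}w^{1/2+2\beta}+a^{1-\beta/4}w^{1/2}+a^{2-2\beta}w^{1/2}+a^{1-\beta}w\big).$$
Since $a\le w^{1/(2-\beta)}$, this is at most $Cw^{1+\beta/8}$.

*Long intervals.* We prove $|R_H|\le K\Omega(H)^{1+\alpha}$ by induction on the length. Put $w=\Omega(H)$. By Lemma 2.5, $\bar\Omega(H)\le5w$. If $\epsilon_0$ is small in terms of $K$, all proper subintervals have $|R|\le w$. Thus (4.4) holds on them, with constants independent of $K$.

Let $H'=(s',u]$ and $H''=(u,t']$ be adjacent nonempty subintervals of $H$. Put $x=x_{s'}$ and $x'=x_u$, and start $\hat x$ at $s'$. The definitions give
$$\begin{aligned}\Xi_{H'\cup H''}-\Xi_{H'}-\Xi_{H''}={}&M_{H''}(x)(\hat x_u-x')+\big(M_{H''}(x)-M_{H''}(x')\big)x'\\&+\big(L_{H''}(x)x-L_{H''}(x')x'\big).\end{aligned}\tag{4.5}$$
For $y$ on the segment from $x$ to $x'$, (2.4) yields $N_H(x,y)\le Cw^{1+4\alpha}$. Hence, on subintervals of $H$, the differences between $x$ and $y$ satisfy $|\Delta S|\le Cw^{1/2+\alpha}$ and $|\Delta L|\le Cw^{1+\alpha}$.

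The first term in (4.5) is $O(w^{3/2})$, and the third is $O(w^{1+\alpha})$. By (4.3) and (4.4), replacing $M$ by $S$ in the second costs $O(w^{1+\alpha})$. By (2.3),
$$\big(S_{H''}(x')-S_{H''}(x)\big)x'=\int_0^1\big(S_{H''}(x+h(x'-x))-S_{H''}(x)\big)(x'-x)\,dh=O(w^{1+\alpha}).$$
So (4.5) is $O(w^{1+\alpha})$.

Let $k$ be the first index with $\Omega((s,k])>w/2$. Then $H=H_1\cup\{k\}\cup H_2$ with $\Omega(H_i)\le w/2$, and $R_{\{k\}}=0$. Apply (4.5) twice, and bound each $R_{H_i}$ by induction or by the short case. This gives
$$|R_H|\le(2^{-\alpha}K+C)w^{1+\alpha}.$$
A large $K$ closes the induction. ∎

**Lemma 4.2.** *There is $\epsilon_1>0$ such that $\Omega(H)\le C\epsilon$ whenever $H=(s,t]\subset I$, $|x_s|=1$ and*
$$\epsilon:=\omega(H)+p(H)+|x_s-D_{s,t}x_s|^2\le\epsilon_1.$$

*Proof.* We claim that
$$v(H)\le C\Big(|x_s-D_{s,t}x_s|^2+p(H)^2+\max_\pi\sum_{H'\in\pi}|Z_{H'}|^2\Big).$$
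The first term of (4.1) is monotone in each coordinate. In the second term, hold the increments $f_k(x_{k-1})+p_k$ fixed. For zero-one matrices $\Theta_k$, each coordinate is a partial sum process minus the same process sampled at nondecreasing times. Sampling does not increase square variation. Since $\sqrt v$ is a seminorm of the path, averaging gives the claim in general.

Assume inductively that $\Omega((s,t-1])\le K\epsilon$. On its subintervals, $\bar\Omega\le2\Omega^{7/8}$, so Lemma 4.1 gives $|Z|^2\le C\omega+C\Omega^{7/4}$. The last increment has square at most $Ca_t^2\le C\epsilon$. Therefore
$$\Omega(H)\le C\epsilon+C(K\epsilon)^{7/4}\le K\epsilon,$$
if $K$ is large and $\epsilon_1$ is small. ∎

For unit vectors $x,u$ and an index $j$ with $u_j=0$, define
$$A_H(x,j,u)=\sum_{\substack{k',k\in H\\k'<k}}\big(u^TF_k(x)e_j\big)\big(e_j^TF_{k'}(x)u\big).$$
This measures the signal that passes from direction $u$ into coordinate $j$ and then returns. Put
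$$V=\sup_{x,j,u}\max_\pi\sum_{H\in\pi}A_H(x,j,u),\qquad\mu^2=\sup_{x,\,H\subset I}\big(|S_H(x)|^2+|\mathbb S_H(x)|\big),\qquad\bar a=\max_Ia_k.$$
Since $A$ vanishes on singletons, $V$ is also the supremum over finite disjoint families, which defines it for infinite $I$. Each of $V,\mu^2,\bar a^2$ lies in $[0,\omega(I)]$.

**Theorem 4.3.** *There is $\epsilon_2>0$ such that the following hold if $\omega(I)+p(I)\le\epsilon_2$.*

*(a) For all $(s,t]\subset I$,*
$$\frac{\max(|x_t|,1)}{\max(|x_s|,1)}\le1+(d-1)V+C\big(\omega(I)^{1+\alpha}+\mu+\bar a+p(I)\big).$$

*(b) If $I$ is infinite and $|x_k|\ge1$ on $I$, then $x_k$ converges.*

*Proof.* Write $\omega=\omega(I)$ and $p=p(I)$. Fix a small constant $\eta$, and take $\epsilon_2$ much smaller than $\eta^4$. A *stage* starting at $s$ ends at the first $t$ with $|x_s-D_{s,t}x_s|>\eta|x_s|$.

Consider a stage with $|x_s|\ge1$. Dividing the trajectory by $|x_s|$ does not increase $p$, so we assume $|x_s|=1$. Let $t$ belong to the stage, and put $\chi=|x_s-D_{s,t}x_s|$.

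The remainders $R_{(s,k]}$ with $k\le t$ do not depend on $\Theta_t$. We may thus estimate them by Lemmas 4.1 and 4.2 with $\Theta_t$ replaced by the identity. For small $\eta$, (4.1) and Abel summation give
$$|x_t-D_{s,t}x_s-\Psi|\le\frac{\chi^2}4+C(\omega^{1+\alpha}+\bar a+p),\qquad\Psi=\sum_{s<k\le t}D_{k-1,t}F_k(x_s)\hat x_{k-1}.\tag{4.6}$$
Here $|\Psi|\le C(\mu+\omega)$ and $|D_{s,t}x_s|^2\le1-\chi^2$. Hence a completed stage multiplies the norm by at most $1-\eta^2/8$.

In case (b), some stage therefore never ends. Lemma 4.2 bounds the square variation of the trajectory on that stage, which forces convergence.

For (a), first take zero-one matrices $\Theta_k$ and put $u=D_{s,t}x_s$. Then $u^TD_{k-1,t}=u^T$, so
$$u^T\Psi=u^T\Xi_{(s,t]}\le u^TL_{(s,t]}(x_s)u+C\mu+C\omega\chi.$$
In (4.2), a coordinate with $u_j\neq0$ has a single interval and contributes at most $\mu^2$. If $u\ne0$, there are at most $d-1$ other coordinates, and each contributes at most $V$. Expanding $|u+\Psi|^2$ and using $|u|^2=1-\chi^2$, we obtain
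$$|D_{s,t}x_s+\Psi|+\frac{\chi^2}4\le1+(d-1)V+C(\mu+\omega^2).$$
The left side is convex in each $\Theta_k$, so the inequality holds in general. Together with (4.6), it proves the bound within one stage.

Completed stages decrease the norm, so (a) follows if $|x_k|\ge1$ throughout $[s,t]$. The case $|x_t|\le1$ is trivial. Otherwise start just after the last state of norm below one, where the norm is at most $1+C\bar a+p$. ∎

## 5 Exact Variation of the Iterated Sums

Fix $\delta>0$. In this section $I$ runs through finite intervals whose left endpoints tend to infinity, with $\Lambda(I)\to\delta$. Then $T(I)\to0$. By Sections 2 and 3, $\mu$ and $E$ tend to zero in probability. With probability tending to one, $I$ is tame and $\omega(I)\le2C_0\delta$.

Fix $x,j,u$ as in the definition of $A_H$, and put
$$X_H=\big(e_j^TS_H(x)u,\ u^TS_H(x)e_j\big),\qquad Y(H)=\max_{H'\subset H}\big(|X_{H'}|^2+|A_{H'}|\big).$$
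By Lemma 2.3, $X_H$ is a sum, with coefficients $a_k$, of bounded centered i.i.d. vectors with identity covariance.

For $g=(g_1,g_2)\in L^2([0,1],\mathbb R^2)$, let
$$\Gamma(g)=\int_0^1g_2(t)\int_0^tg_1(s)\,ds\,dt.$$
The integration operator on $L^2[0,1]$ has norm $2/\pi$, so $\Gamma(g)\le\|g\|_2^2/\pi$. Equality holds for
$$g^*(t)=\sqrt2\Big(\cos\frac{\pi t}2,\ \sin\frac{\pi t}2\Big),\qquad\|g^*\|_2^2=2,\qquad\Gamma(g^*)=\frac2\pi.$$

Let $H$ be split into consecutive intervals $H_1,\dots,H_r$ with $T(H_i)\le2\tau$. Given $l>0$, put $\lambda=r\tau l$. The *profile* of $H$ is the function $g$ equal to $rX_{H_i}/\sqrt\lambda$ on the step $((i-1)/r,i/r]$. Call $H$ *regular* if $\sum_iY(H_i)\le C_1\tau l$, where $C_1$ is a large constant.

**Lemma 5.1.** *(a) The probability that $H$ is not regular is at most $2^re^{-2l}$.*

*(b) If $H$ is regular, then $\|g\|_2^2\le C_1$. For an interval $H'\subset H$, let $B$ be the union of the steps with $H_i\subset H'$. Then*
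$$\Big|X_{H'}-\sqrt\lambda\int_Bg\Big|\le C\sqrt{\lambda/r},\qquad|A_{H'}-\lambda\Gamma(1_Bg)|\le C\lambda/\sqrt r.$$

*(c) Let $r$ be fixed, $l\to\infty$, $T(H_i)/\tau\to1$ and $l\max_Ha_k^2/\tau\to0$. Then $g$ satisfies the large deviation principle with speed $l$ and rate $\|g\|_2^2/2$.*

*Proof.* Lemma 3.1 and independence give $\mathbb E\exp(c\sum_iY(H_i)/(2\tau))\le2^r$. This proves (a).

For (b), note that $\|g\|_2^2=\sum_i|X_{H_i}|^2/(\tau l)$. Split the sums along the sets $H'\cap H_i$, at most two of which are nonempty and incomplete. The first error is at most $2\max_i\sqrt{Y(H_i)}$. The second is at most
$$2\sum_iY(H_i)+2\max_i\sqrt{Y(H_i)}\sum_i\sqrt{Y(H_i)}\le C\lambda/\sqrt r.$$

For (c), put $z=(X_{H_i}/\sqrt{\tau l})_{i\le r}$, so that $|z|=\|g\|_2$. Expanding the moment generating functions at zero gives $l^{-1}\log\mathbb Ee^{l\langle y,z\rangle}\to|y|^2/2$ for every $y$. The Gärtner–Ellis theorem [5, Theorem 2.3.6] gives the assertion. ∎

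**Theorem 5.2.** *We have $V\le2\delta/\pi+o(1)$ in probability.*

*Proof.* First fix $x,j,u$, a number $0<\epsilon<1$ and the window parameter $\theta$. Constants in this proof may depend on $\epsilon$ and $\theta$. Put
$$E_Q=\Big(\max_{H\subset[Q]}A_H-(2/\pi+\epsilon)\lambda_Q\Big)^+.$$
Call $Q$ *diffuse* if every segment meeting it has length at most $|Q|/\ell_Q^2$.

For a diffuse window, split $[Q]$ into $r$ intervals with $T(H_i)=|Q|/r+O(|Q|/\ell_Q^2)$. Apply Lemma 5.1 with $\tau=|Q|/r$ and $l=\ell_Q$. For large fixed $r$, regularity and $\|g\|_2^2\le2+2\epsilon$ imply $E_Q=0$. Since $\ell_Q\ge\ell(T(I))\to\infty$, we get $\mathbb P(E_Q>0)\le Ce^{-(1+\epsilon/2)\ell_Q}$, uniformly in $Q$. The exponential tail in Lemma 3.1 then gives
$$\mathbb EE_Q\le C\lambda_Qe^{-(1+\epsilon/2)\ell_Q}.$$
By (3.1), these expectations sum to at most $CT(I)$.

For any other window with $[Q]\neq\emptyset$, Lemma 3.1 gives $\mathbb EE_Q\le C|Q|e^{-c\ell_Q}\le C|Q|/\ell_Q^2$. Such a window contains an endpoint of a segment with $a_k^2>|Q|/\ell_Q^2$. Each endpoint lies in boundedly many windows per generation, and $|Q|/\ell_Q^2$ decreases geometrically with the generation. The total charged to $k$ is thus at most $Ca_k^2$.

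Hence $\sum_QE_Q\to0$ in probability. By (3.1), every partition satisfies
$$\sum_{H\in\pi}A_H\le\theta^{-2}(2/\pi+\epsilon)\Lambda(I)+\sum_QE_Q.$$
Letting $\epsilon\to0$ and $\theta\to1$ proves the bound for fixed $x,j,u$.

By (3.2), (2.4) and Hölder's inequality, moving $x$ and $u$ by at most $\rho$ changes each partition sum by at most $C(\rho^\beta+o(1))\omega(I)$. Take finite $\rho$-nets and let $\rho\to0$. ∎

The next theorem attains this bound on intervals where the first component of the walk stays positive after a short initial part. This positivity will keep the outer ReLU from interfering.

**Theorem 5.3.** *Fix $x,j,u$ and $\epsilon>0$. With probability tending to one, $I$ contains disjoint long intervals of total mass at least $(1-\epsilon)\delta$ with the following property. For each such interval $H=(s,t]$, each $s\le k\le t$ and $\phi=(k-s)/(t-s)$,*
$$e_j^TS_{(s,k]}(x)u\ge\Big(\frac\phi2-\epsilon\Big)\sqrt{\Lambda(H)},\qquad A_{(k,t]}\ge\Big(\frac2\pi-2\phi-\epsilon\Big)\Lambda(H).\tag{5.1}$$

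*Proof.* Choose a small $\eta>0$ and a large $r$. Let $g^0$ be constant on the $r$ steps, with $\|g^0-g^*\|_2\le\eta$ and $\|g^0\|_2^2<2$. Fix $\gamma$ with $\|g^0\|_2^2/2<\gamma<1$.

Cut $I$ from left to right. When the next index has scale $a$, take an interval whose length is the largest power of $r$ not exceeding $a^{-1/2}$. The final remainder has mass $o(1)$.

Subdivide each interval repeatedly into $r$ equal children. The interval and its descendants of length at least $a^{-1/3}$ are called *cells*. Cells are long. With $l=\ell(a^2)$, the number of generations of cells is comparable to $e^l$. Lemma 5.1 applies to a cell $H$ and its children, with $\tau=a^2\#H/r$. By (2.2), $\lambda=(1+o(1))\Lambda(H)$.

Call a cell *successful* if it is regular and $|g-g^0|<\eta$ on all but at most one step. Then $\|g-g^*\|_1\le2\eta+C/\sqrt r$. Moreover,
$$\int_0^\phi g_1^*\ge\phi/2,\qquad\Gamma(1_{[\phi,1]}g^*)\ge2/\pi-2\phi.$$
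By Lemma 5.1(b), successful cells satisfy (5.1) if $\eta$ is small and $r$ is large.

Fix an index $k$ outside the remainder. For each cell containing $k$, consider the event that $|g-g^0|<\eta$ on the steps of the $r-1$ children not containing $k$. These events use disjoint sets of weights, so they are independent. By Lemma 5.1(c), each has probability at least $e^{-\gamma l}$. Thus $k$ lies in no successful cell with probability at most
$$\exp\big(-c_re^{(1-\gamma)l}\big)+C_re^{-l},$$
where the second term accounts for cells that are not regular. This tends to zero uniformly in $k$, and so does the expected uncovered mass. The maximal successful cells form the required family. ∎

## 6 Convergence of Deep Residual Networks

Put $\kappa=2(d-1)/\pi$. We first construct a pruning that amplifies the first coordinate.

**Lemma 6.1.** *Let $\delta$ be small and let $I=(s,t]$ be as in Section 5. With probability tending to one, there is a pruning of $I$ for which the state $x_s=e_1$ leads to a multiple of $e_1$ with*
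$$(x_t)_1\ge1+\kappa\delta-C\delta^{1+\alpha}.$$
*The first coordinate stays at least $1/2$ throughout, and $C$ does not depend on $\delta$.*

*Proof.* For each $j\ge2$, apply Theorem 5.3 with $x=u=e_1$ and $\epsilon=\delta^{1/4}$, obtaining a family $\mathcal H_j$. Always keep coordinate $1$. Keep coordinate $j$ at block $k$ only if $k$ belongs to an interval of $\mathcal H_j$ and is not its last index. Then $x_t$ is a multiple of $e_1$.

The pruned network is a trajectory with $p_k=0$ and zero-one matrices $\Theta_k$, which record both the pruning and the outer ReLU. As long as coordinate $1$ has not been switched off, $D_{s,k}e_1=e_1$. Lemma 4.2 then gives $|x_k-e_1|\le C\sqrt\delta$, so that coordinate is not switched off at the next block either. By induction, $\Omega(I)\le C\delta$. Lemma 4.1 and (4.2) yield
$$(x_t)_1=1+\sum_{j=2}^d\sum_{H'\in\pi_j}A_{H'}(e_1,j,e_1)+O(\mu+\delta^{1+\alpha}).\tag{6.1}$$

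The outer ReLU may cut an interval $H=(s',t']\in\mathcal H_j$ into several pieces of $\pi_j$. Let $s'<k<t'$. Since $\sigma(y)\ge y$, we have $(x_k)_j\ge(Z_{(s',k]})_j$. By (2.3), the map $x\mapsto S_{(s',k]}(x)x$ is $\sqrt{\omega(H)}$-Lipschitz. Since $H$ is long, Lemma 4.1 gives
$$(x_k)_j\ge e_j^TS_{(s',k]}(e_1)e_1-C\sqrt{\delta\,\Omega(H)}.$$

Suppose $\Omega(H)\le\delta^{-1/2}\Lambda(H)$. By (5.1), $(x_k)_j>0$ once $\phi>C\delta^{1/4}$. The last piece of $\pi_j$ in $H$ therefore contains all but a fraction $C\delta^{1/4}$ of the mass of $H$. It contributes at least $(2/\pi-C\delta^{1/4})\Lambda(H)$ to (6.1).

The other members of $\mathcal H_j$ have total mass at most $\delta^{1/2}\Omega(I)\le C\delta^{3/2}$. Thus all remaining pieces of $\pi_j$ have total mass at most $C\delta^{5/4}$. By (3.3), they contribute at least $-C\delta^{5/4}-E$. Sum over $j$, and use that $\mu$ and $E$ tend to zero in probability. ∎

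**Theorem 6.2.** *Let $d\ge2$ and $q\ge1$, and let the scales satisfy (2.1). The following statements hold almost surely.*

*(i) If $\sum_{k\ge3}a_k^2\log\log k<\infty$, then for every admissible bias sequence, $\mathcal N_n$ converges pointwise on $[0,1]^d$.*

*(ii) If the series diverges, then for every admissible bias sequence and every $x\in[0,1]^d$,*
$$\limsup_{n\to\infty}\frac{\log|\mathcal N_n(x)|}{\Lambda_n}\le\frac{2(d-1)}\pi.$$
*For every $\epsilon>0$ there is an admissible bias sequence, with zero inner biases and only one positive entry, such that*
$$\liminf_{n\to\infty}\frac{\log|\mathcal N_n(x)|}{\Lambda_n}\ge\frac{2(d-1)}\pi-\epsilon\qquad\text{for all }x\in[0,1]^d.$$

*Proof.* (i) Apply Theorem 3.2 to a tail with $T\le1$. Its value of $\omega$ is finite almost surely. Superadditivity then gives $\omega((s,\infty))\to0$, since otherwise infinitely many disjoint intervals would have $\omega$ bounded below. Late tails are also tame. These properties involve only the weights.

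Consider any trajectory that does not tend to zero. Multiplying it and the $p_k$ by a constant, we may assume $\limsup|x_k|>2$. On a late tail, the bound in Theorem 4.3(a) is at most $2$. Hence $|x_s|\ge1$ for all large $s$, and Theorem 4.3(b) gives convergence.

(ii) Fix a small $\delta$. Cut a tail into consecutive intervals $I_1,I_2,\dots$, each minimal with mass at least $\delta$. Their masses tend to $\delta$. Apply Theorem 3.2 to each interval separately. The variables $\omega_i=\omega(I_i)$ are independent and bounded in $L^2$.

Call $I_i$ *good* if it is tame, the conclusion of Lemma 6.1 holds, and
$$\omega_i\le2C_0\delta,\qquad\mu\le\delta^2,\qquad V\le2\delta/\pi+\delta^2.$$
These events are independent, and their probabilities tend to one. Cauchy–Schwarz, Kolmogorov's strong law and Borel–Cantelli give, almost surely,
$$\frac1m\sum_{i\le m}(1+\omega_i)1_{\{I_i\text{ not good}\}}\to0,\qquad\frac{\omega_m}m\to0.\tag{6.2}$$

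For the upper bound, fix any trajectory. By Theorem 4.3(a), a late good interval multiplies $\max(|x_k|,1)$ by at most $1+\kappa\delta+C\delta^{1+\alpha}$.

Every late interval is tame. It can be cut greedily into at most $C(1+\omega_i)$ pieces, each a singleton or with $\omega\le\epsilon_2/2$. Each piece multiplies $\max(|x_k|,1)$ by at most $C$. So the interval, or any initial part of it, contributes a factor at most $e^{C(1+\omega_i)}$. By (6.2), the upper limit is at most $\kappa+C\delta^\alpha$.

For the lower bound, choose the endpoint $k_0$ of a late interval, and use zero biases before it. Give $b_q^{(k_0)}$ a large positive first entry and large negative remaining entries. Then $x_{k_0}$ is a multiple of $e_1$, with first coordinate at least one, for every input in the cube.

On later good intervals, use the pruning of Lemma 6.1. By homogeneity it applies to every positive multiple of $e_1$. On the other intervals, keep only coordinate $1$. An initial part $H$ of such an interval multiplies that coordinate by
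$$\prod_{k\in H}\big(1+F_k(e_1)_{11}\big)\ge\exp\big(-|S_H(e_1)|-CT(H)\big)\ge e^{-C(1+\omega_i)}.$$
By (6.2), the lower limit is at least $\kappa-C\delta^\alpha$. Both assertions follow by taking $\delta$ in a sequence tending to zero. ∎

For example, let $a_k=(k\log k)^{-1/2}(\log\log k)^{-b}$ for large $k$. The scales are square summable when $b>1/2$, but convergence for all admissible biases holds exactly when $b>1$.

The proof also applies to the usual scaling at finite depth.

**Corollary 6.3.** *Fix $h>0$, and take $n$ blocks with $a_k=h/\sqrt n$. The maximum of $|x_n|$ over all prunings and all unit inputs is*
$$(\log n)^{2(d-1)h^2/\pi+o(1)},$$
*where $o(1)$ tends to zero in probability.*

*Proof.* The preceding estimates use (2.1) only through monotonicity and smallness of the scales, (2.2), and tameness. Here the scales are constant and tend to zero. The union bound in Lemma 2.5 shows that $(0,n]$ is tame with probability tending to one.

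Cut $(0,n]$ as in the proof of Theorem 6.2(ii), treating the final incomplete interval as not good. Markov's inequality gives (6.2) in probability. The same upper and lower bounds follow, with input $e_1$ in place of the positive bias. Finally, $\Lambda_n\sim h^2\log\log n$. ∎

By comparison, a pruning and a unit input fixed in advance satisfy $\mathbb E|x_n|^2\le(1+dh^2/n)^n\le e^{dh^2}$, by Lemma 2.3.
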